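\documentclass[a4paper,11pt]{amsart}

\usepackage[left=2.7cm, right=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\RS}{\mathit{RS}(P+Q)}
\newcommand{\IRS}{\mathit{IRS}(P+Q)}

\begin{document}

\title[Short proofs for multigranular rough sets]{Short proofs of the structure theorems for optimistic multigranular rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
J\"arvinen and Radeleczki proved that the optimistic rough sets of two equivalences $P$ and $Q$ form a complete lattice, with explicit joins and meets, provided that every singleton class of $P \cap Q$ is a class of $P$ or of $Q$. They also determined the Dedekind--MacNeille completion for arbitrary $P$ and $Q$. We give short, self-contained proofs of both theorems, for universes of any cardinality.
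\end{abstract}

\keywords{Equivalence relation, multigranular approximation, rough set, covering, complete lattice, Dedekind--MacNeille completion}

\maketitle

\section{Introduction and preliminaries} \label{Sec:Intro}

Rough set theory goes back to Z.~Pawlak \cite{Paw82}. It describes a subset $X$ of a universe $U$ by means of an equivalence $E$ on $U$. If $E(x)$ stands for the class of $x$, then the \emph{lower} and \emph{upper approximations} of $X$ are
\[
X_E = \{ x \in U \mid E(x) \subseteq X\} \quad \text{and} \quad X^E = \{ x \in U \mid E(x) \cap X \neq \emptyset\}.
\]
J.~Pomyka{\l}a and J.~A.~Pomyka{\l}a \cite{PoPo88} showed that the pairs $(X_E,X^E)$ form a complete lattice under coordinatewise inclusion. By a result of P.~Pagliani (see \cite[Section~3]{JKR19}), these are the pairs $(A,B)$ of unions of $E$-classes such that $A \subseteq B$ and $B \setminus A$ includes no singleton class.

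Now let $P$ and $Q$ be two equivalences on $U$, which may be infinite. Y.~Qian, J.~Liang, Y.~Yao and C.~Dang \cite{QLYD10} combined them into the \emph{optimistic approximations}
\[
X_{P+Q} = X_P \cup X_Q \quad \text{and} \quad X^{P+Q} = X^P \cap X^Q .
\]
We write $\wp(U)$ for the power set of $U$ and $X^c$ for $U \setminus X$. The families of all optimistic lower and upper approximations are $\wp(U)_{P+Q}$ and $\wp(U)^{P+Q}$. From now on, a \emph{rough set} is a pair
\[
r(X) = (X_{P+Q}, X^{P+Q}), \quad \text{where } X \subseteq U,
\]
and $\RS$ is the set of these pairs, ordered by coordinatewise inclusion.

This ordered set was studied by J.~J\"arvinen and S.~Radeleczki \cite{JaRa20}, whose results we number as in the arXiv version. They observed that it need not be a lattice, and proved two main theorems. The first \cite[Theorem~3.6]{JaRa20} shows that $\RS$ is a complete lattice, and gives its joins and meets, under the condition
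\begin{equation} \label{Eq:C} \tag{C}
(\forall x \in U) \quad |(P \cap Q)(x)| = 1 \ \Longrightarrow \ |P(x)| = 1 \ \text{ or } \ |Q(x)| = 1 .
\end{equation}
The second \cite[Theorem~4.5]{JaRa20} needs no condition. It identifies the smallest completion of $\RS$ with
\[
\IRS = \{ (A,B) \in \wp(U)_{P+Q} \times \wp(U)^{P+Q} \mid A \subseteq B \text{ and } (B \setminus A) \cap \Sigma = \emptyset \},
\]
where $\Sigma = \{ x \in U \mid P(x) = \{x\} \text{ or } Q(x) = \{x\} \}$. Completions of a similar form had been found for tolerances in \cite{JaRa14}, and for arbitrary binary relations by D.~Umadevi \cite{Uma15}.

In \cite{JaRa20} the two theorems have separate proofs, each resting on three auxiliary results. Here we obtain both in two steps. First, $\IRS$ is at once the set of all joins and the set of all meets of rough sets in the product $\wp(U)_{P+Q} \times \wp(U)^{P+Q}$. Second, under \eqref{Eq:C} there is a single set $T \subseteq U$ such that
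\[
(A,B) = r\big(A \cup (B \cap T)\big) \quad \text{for all } (A,B) \in \IRS .
\]
No earlier result on rough sets is used, not even the case of one equivalence.

Both steps have antecedents. The decomposition \eqref{Eq:Decomposition} below is a variant of the one given for quasiorders by J\"arvinen, Pagliani and Radeleczki \cite[Proposition~4.2]{JPR13}, and of the density argument in \cite{JaRa20}. Those proofs use singletons together with the neighbourhoods of the points of $A$, whereas we use singletons and $A$ itself. The idea of adding selected points of $(P \cap Q)$-classes to a set comes from the proof of \cite[Theorem~3.6]{JaRa20}. Splitting a space into two dense parts goes back to E.~Hewitt \cite{Hew43}, and splittings into cofinal parts were applied to rough sets in \cite{JRV09}. The study of $\RS$ was continued by D.~G\'eg\'eny, L.~Kov\'acs and S.~Radeleczki \cite{GKR22}. We have not had access to the text of that article, so our comparisons of proofs do not cover it.

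Section~\ref{Sec:Approx} contains the first step. The second step, and with it the lattice theorem, is in Section~\ref{Sec:Lattice}. The completion theorem is deduced in Section~\ref{Sec:Completion}.

\section{Optimistic approximations} \label{Sec:Approx}

By a \emph{granule} we mean a class of $P$ or a class of $Q$. Thus $x \in \Sigma$ exactly when $\{x\}$ is a granule, and the definitions of the approximations read
\begin{align*}
x \in X_{P+Q} &\iff \text{some granule containing $x$ is included in $X$}, \\
x \in X^{P+Q} &\iff \text{every granule containing $x$ meets $X$}.
\end{align*}
Call a set \emph{open} if it is a (possibly empty) union of granules, and \emph{closed} if its complement is open. The open sets need not form a topology. Three facts are immediate from the definitions:
\begin{enumerate}[\rm ({G}1)]
\item $X_{P+Q}$ is the largest open subset of $X$, and $X^{P+Q} = ((X^c)_{P+Q})^c$ is the smallest closed superset of $X$;
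\item if $x \in \Sigma$, then $x \in X_{P+Q} \iff x \in X \iff x \in X^{P+Q}$;
\item a granule that meets a $(P \cap Q)$-class includes that class.
\end{enumerate}

By (G1), the product $L = \wp(U)_{P+Q} \times \wp(U)^{P+Q}$ consists of the pairs $(A,B)$ with $A$ open and $B$ closed. Unions of open sets are open and intersections of closed sets are closed. Hence $L$ is a complete lattice with
\begin{equation} \label{Eq:Product}
\bigvee_{i} (A_i,B_i) = \Big( \bigcup_i A_i, \big( \bigcup_i B_i \big)^{P+Q} \Big), \qquad
\bigwedge_{i} (A_i,B_i) = \Big( \big( \bigcap_i A_i \big)_{P+Q}, \bigcap_i B_i \Big),
\end{equation}
where an empty intersection is $U$. A closed set includes $X^{P+Q}$ if and only if it includes $X$. So for every $\mathcal{H} \subseteq \wp(U)$ we have, in $L$,
\begin{equation} \label{Eq:JoinInL}
\bigvee_{X \in \mathcal{H}} r(X) = \Big( \bigcup_{X \in \mathcal{H}} X_{P+Q}, \big( \bigcup \mathcal{H} \big)^{P+Q} \Big).
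\end{equation}

\begin{proposition} \label{Prop:JoinsMeets}
For any $(A,B) \in L$, these conditions are equivalent:
\begin{enumerate}[\rm (a)]
\item $(A,B) \in \IRS$;
\item $(A,B)$ is the join in $L$ of a family of rough sets;
\item $(A,B)$ is the meet in $L$ of a family of rough sets.
\end{enumerate}
In particular, $\RS \subseteq \IRS$.
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b): If $x \in B \setminus A$, then $\{x\}$ is not a granule, so $\{x\}_{P+Q} = \emptyset$. Since $A$ is open and $A \cup (B \setminus A) = B$ is closed, \eqref{Eq:JoinInL} gives
\begin{equation} \label{Eq:Decomposition}
(A,B) = r(A) \vee \bigvee_{x \in B \setminus A} r(\{x\}).
\end{equation}

(b)$\Rightarrow$(a): Let $(A,B)$ be the pair \eqref{Eq:JoinInL}. Then $A \subseteq \bigcup \mathcal{H} \subseteq B$. By (G2), a point of $B \cap \Sigma$ lies in $\bigcup \mathcal{H}$, hence in some $X \in \mathcal{H}$, and hence in $X_{P+Q} \subseteq A$.

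(a)$\Leftrightarrow$(c): The map $(A,B) \mapsto (B^c,A^c)$ is an order-reversing involution of $L$ which sends $r(X)$ to $r(X^c)$. It therefore interchanges (b) and (c). It preserves (a), because $A \subseteq B$ means $B^c \subseteq A^c$, and $A^c \setminus B^c = B \setminus A$.
\end{proof}

\section{The lattice of multigranular rough sets} \label{Sec:Lattice}

It remains to see that under \eqref{Eq:C} the pairs described in Proposition~\ref{Prop:JoinsMeets} are themselves rough sets. This gives \cite[Theorem~3.6]{JaRa20}.

\begin{theorem} \label{Thm:Lattice}
If the equivalences $P$ and $Q$ satisfy \eqref{Eq:C}, then $\RS = \IRS$. This ordered set is a complete lattice, and for every $\mathcal{H} \subseteq \wp(U)$,
\begin{align}
\bigwedge_{X \in \mathcal{H}} r(X) &= \Big( \big( \bigcap_{X \in \mathcal{H}} X_{P+Q} \big)_{P+Q}, \bigcap_{X \in \mathcal{H}} X^{P+Q} \Big), \label{Eq:Meet} \\
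\bigvee_{X \in \mathcal{H}} r(X) &= \Big( \bigcup_{X \in \mathcal{H}} X_{P+Q}, \big( \bigcup_{X \in \mathcal{H}} X^{P+Q} \big)^{P+Q} \Big). \label{Eq:Join}
\end{align}
\end{theorem}

\begin{proof}
Using the Axiom of Choice, fix $T \subseteq U$ such that every $(P \cap Q)$-class with at least two elements meets both $T$ and $T^c$. Given $(A,B) \in \IRS$, put
\[
Z = A \cup (B \cap T).
\]
As $A \subseteq Z \subseteq B$ with $A$ open and $B$ closed, (G1) yields
\begin{equation} \label{Eq:Sandwich}
A \subseteq Z_{P+Q} \subseteq Z^{P+Q} \subseteq B .
\end{equation}

Let $x \in B \setminus A$ and $K = (P \cap Q)(x)$. The sets $A$ and $B^c$ are unions of granules and omit $x$, so they miss $K$ by (G3). Thus $K \cap Z = K \cap T$. Since $x \notin \Sigma$, condition \eqref{Eq:C} gives $|K| \geq 2$, so $K$ meets both $Z$ and $Z^c$. By (G3), so does every granule containing $x$. In other words, $x \in Z^{P+Q} \setminus Z_{P+Q}$. Together with \eqref{Eq:Sandwich}, this shows that $r(Z) = (A,B)$.

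Hence $\RS = \IRS$. By Proposition~\ref{Prop:JoinsMeets}, the join and the meet in $L$ of any family of rough sets now belong to $\RS$, so they are also its join and meet in $\RS$. Formulas \eqref{Eq:Meet} and \eqref{Eq:Join} are instances of \eqref{Eq:Product}.
\end{proof}

Because $T$ does not depend on $(A,B)$, the proof also selects representatives of the rough sets in an order-preserving way.

\begin{corollary}
If \eqref{Eq:C} holds, then there is an order-embedding $s \colon \RS \to \wp(U)$ such that $r \circ s$ is the identity map.
\end{corollary}

\begin{proof}
Put $s(A,B) = A \cup (B \cap T)$. Both $s$ and $r$ preserve order, and $r \circ s$ is the identity by the preceding proof.
\end{proof}

\begin{example}
As in \cite[Example~3.7]{JaRa20}, let $P$ have the classes $\{1,2,3\}$ and $\{4\}$, and let $Q$ have the classes $\{1\}$ and $\{2,3,4\}$. Condition \eqref{Eq:C} holds, and we may take $T = \{2\}$. The rough sets
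\[
r(\{1,2\}) = (\{1\},\{1,2,3\}) \quad \text{and} \quad r(\{3,4\}) = (\{4\},\{2,3,4\})
\]
have the join $(\{1,4\},U)$ and the meet $(\emptyset,\{2,3\})$. The union and the intersection of $\{1,2\}$ and $\{3,4\}$ do not represent these pairs. The map $s$ gives the representatives $\{1,2,4\}$ and $\{2\}$.
\end{example}

\begin{remark} \label{Rem:Choice}
The appeal to a choice principle cannot be removed. The existence of $T$ needs only the Kinna--Wagner selection principle (see \cite{Jech73}): for every family $\mathcal{F}$ of sets with at least two elements, some function assigns to each $K \in \mathcal{F}$ a nonempty proper subset of $K$.

Conversely, Theorem~\ref{Thm:Lattice} implies this principle in ZF. Let $U = \{ (K,x) \mid x \in K \in \mathcal{F} \}$, and let $P = Q$ relate the pairs with the same first coordinate. Then \eqref{Eq:C} holds, and \eqref{Eq:Join}, applied to all singletons, shows that $(\emptyset,U) = r(Z)$ for some $Z \subseteq U$. The map $K \mapsto \{ x \mid (K,x) \in Z \}$ is the required selection. So the theorem and the principle are equivalent over ZF.
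\end{remark}

\section{The Dedekind--MacNeille completion of $\RS$} \label{Sec:Completion}

A subset $S$ of a complete lattice $M$ is \emph{join-dense} if each element of $M$ is a join of elements of $S$, and \emph{meet-dense} if each is a meet of elements of $S$. When both hold, $M$ is the \emph{Dedekind--MacNeille completion} of $S$, up to an isomorphism fixing $S$ \cite[Chapter~7]{DaPr02}. It is the \emph{smallest completion} of $S$: every order-embedding of $S$ into a complete lattice extends to an order-embedding of $M$ \cite{Sch03}. The same two general facts are used in \cite{JaRa20}.

We can now read off \cite[Theorem~4.5]{JaRa20}. Neither \eqref{Eq:C} nor Section~\ref{Sec:Lattice} is needed.

\begin{theorem} \label{Thm:Completion}
For any equivalences $P$ and $Q$ on $U$, the set $\IRS$ is a complete sublattice of $L$, and it is the smallest completion of $\RS$.
\end{theorem}

\begin{proof}
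A join of joins of rough sets is a join of rough sets, and likewise for meets. So $\IRS$ is a complete sublattice of $L$ by Proposition~\ref{Prop:JoinsMeets}. The same proposition says that $\RS$ is a join-dense and meet-dense subset of it.
\end{proof}

\begin{remark}
Our proofs use nothing about the granules beyond (G1)--(G3) and the description of $\Sigma$ and of the approximations at the start of Section~\ref{Sec:Approx}. Take the members of any covering of $U$ as granules, and adopt that description as the definition. Replace $P \cap Q$ by the equivalence $E$ of lying in exactly the same granules, and read \eqref{Eq:C} as ``$E(x) = \{x\}$ implies $x \in \Sigma$''. Then (G1)--(G3) still hold, and hence so do Theorems~\ref{Thm:Lattice} and~\ref{Thm:Completion}. This covers the optimistic approximations of any nonempty family of equivalences, finite or infinite, with $E$ the intersection of the family.
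\end{remark}

\section*{Some concluding remarks}

In \cite{JaRa20}, the lattice theorem is proved by making a new selection of points for each family $\mathcal{H}$. The upper approximation of the resulting set is computed from identities for composed approximations (Lemma~3.3 and Corollary~3.4 there). Its lower approximation needs a separate argument by contradiction, and the join formula a further calculation. In the present proof, one set $T$ serves all joins and meets. The inclusions \eqref{Eq:Sandwich} reduce both approximations to the single observation that every granule through a point of $B \setminus A$ meets $Z$ and $Z^c$. The composition identities are not needed, and of the definability result (Lemma~3.5 there) only (G3) remains.

For the completion theorem, \cite{JaRa20} verifies in turn that $\IRS$ contains $\RS$, that it is closed under joins and meets, and that it is self-dual, and then proves density by cases. Once $\IRS$ is recognised as the set of all joins of rough sets, and by duality as the set of all their meets, containment, closure and density follow together. Condition \eqref{Eq:C} and the choice of $T$ enter only when these pairs have to be represented by subsets of $U$.

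\end{document}
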